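\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\sm}[1]{\|#1\|_{\mathrm{sm}}}

\begin{document}
\title{Logarithmic Regret for Online Control without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online control of a known nonlinear stochastic system whose costs are chosen by an adversary. Logarithmic regret is known for linear dynamics with costs that are strongly convex in both the state and the action. We show that curvature in the action can be enough. Suppose that the system is dissipative, has smooth noise, and has \emph{inertia}: a small change of the action can be imitated by a change of the state. Then one step of value iteration per round has regret $O(\log T)$ against all stationary policies, for strongly convex action costs and \emph{arbitrary measurable} state costs of polynomial growth. Neither the nonlinearity nor the nonconvexity needs to be small.

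The rate is optimal. It persists under bandit feedback on the state cost, when the noise is Gaussian and either the drift is bounded or the state costs have bounded support. Inertia cannot be dropped: a stable linear system admits logarithmic regret for these costs if $\range(B)\subseteq\range(A)$, and otherwise regret $\Omega(\sqrt T)$ can be forced.
\end{abstract}

\section{Introduction}

In online learning, the step from $\sqrt T$ regret to $\log T$ regret requires curvature. Strongly convex losses allow it. A loss with two equally deep wells does not: an adversary who tilts the wells at random makes one of them better by $\sqrt T$ in hindsight, and the learner cannot know which. Agarwal, Hazan and Singh \cite{AHS} brought the fast rate to control. They proved polylogarithmic regret for linear systems with stochastic noise and adversarial strongly convex costs, and asked whether such guarantees extend to more general systems and costs.

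Later improvements \cite{SSH,FS,Sim,Xu} have kept linear dynamics and strongly convex costs, and the two-well example suggests that they had to. An obstacle can be passed on either side, and a bistable device can be held at either equilibrium. Once the dynamics are nonlinear or the state cost is nonconvex, the optimal action need not be unique, and it can jump under arbitrarily small changes of the cost.

We show that this obstruction disappears in a large class of noisy systems. If the current state influences which well is cheaper to reach, then ties occur only on a thin set of states, whatever cost the adversary designs. The noise rarely puts the system near that set. The resulting regret is $O(\log T)$, against every state-feedback law and with no convexity or continuity assumption on the state cost.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Reference & Dynamics & Costs & Comparators & Feedback & Regret\\
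\hline\hline
\cite{ABHKS} & linear & convex & linear & full & $\tilde O(\sqrt T)$\\ \hline
\cite{AHS} & linear & strongly convex & linear & full & $O(\log^7T)$\\ \hline
\cite{Xu} & linear & strongly convex & linear & full & $O(\log T)$\\ \hline
\cite{CK} & linear & strongly convex, smooth & linear & bandit & $\tilde O(\sqrt T)$\\ \hline
\textbf{here} & nonlinear, & arbitrary in the state, & all & full, or bandit & $O(\log T)$\\
 & with inertia & strongly convex in the action & stationary & on the state cost & \\ \hline
\end{tabular}
\end{center}

\subsection{Our Results}

The state $x_t$ evolves under the action $u_t$ and i.i.d.\ noise $w_t$ according to
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+w_t .
\end{equation}
In round $t$ the learner pays $q_t(x_t)+r_t(u_t)$. Both functions are adversarial, and only $r_t$ is strongly convex. The structural condition on $f$, which we call inertia, is that $\partial_uf=\partial_xf\cdot N(x)$ for a bounded matrix field $N$. It holds for linear systems $Ax+Bu$ and recurrent networks $\tanh(Ax+Bu)$ with invertible $A$, and for discretized mechanical systems driven by forces.

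Our algorithm applies one Bellman backup per round to the average of the past costs, and acts greedily. It is deterministic and does not explore. We prove three results.
\begin{enumerate}
\item With full information its regret against all stationary policies is $O(\log T)$ (Theorem~\ref{thm:main}).
\item The same rate holds when the learner sees only the number $q_t(x_t)$ in place of the function $q_t$, under the additional conditions of Theorem~\ref{thm:bandit}.
\item The rate is optimal, and for stable linear systems inertia is also necessary (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dich}).
\end{enumerate}
For instance, $x_{t+1}=ax_t+u_t+w_t$ has minimax regret $\Omega(\sqrt T)$ when $a=0$, and $\Theta(\log T)$ whenever $0<|a|<1$. Memory is usually what makes control harder than online learning. Here it makes the problem easier.

The starting point is the observation of \cite{AHS} that noise can create curvature in policy space. In their setting the expected cost is convex in the policy parameters, and noise makes it strongly convex. Here the expected cost need not be convex. What the noise creates is \emph{quadratic growth in mean}: a policy at mean distance $\delta$ from the greedy one has a mean optimality gap of order at least $\delta^2$ (Lemma~\ref{lem:growth}). This holds uniformly over the cost class, as it must to be of use against an adversary.

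Our theorems do not contain the earlier ones. We need a noise density, a cost that separates into a state part and an action part, and bounded actions, possibly added to a stabilizing feedback (Corollary~\ref{cor:unstable}). The constants involve the mixing time of the system, which can be very large when the noise is weak. Backups need only inverse-polynomial accuracy, but they act on functions of the whole state, and we do not claim computational efficiency in high dimension.

\subsection{Related Work}

Control of known linear systems with adversarial costs was studied in \cite{ABK,Cohen,ABHKS}. The fast rate of \cite{AHS} was extended to partial observation and to adversarial noise in \cite{SSH,FS,Sim}. For linear dynamics and strongly convex costs, Xu \cite{Xu} obtains $O(\log T)$ regret against linear feedback and $O(\log N)$ regret against any $N$ policies. Nonconvex costs or nonlinear dynamics appear in \cite{BS,Lin,Snyder}, with guarantees that are polynomial in $T$ or concern local regret. The logarithmic bound of \cite{WLZM} is for a different problem, with a fixed cost and an unknown parameter in the dynamics.

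With bandit feedback, the known rate for strongly convex smooth costs is $\tilde O(\sqrt T)$ \cite{CK}, matching the stateless lower bound \cite{Shamir}. That lower bound does not apply to us, because the action cost is revealed and the noise explores the state for free. Free exploration of this kind is known for contextual bandits \cite{Kannan}.

The closest work outside linear control is that of Neu and G\'omez \cite{NG}. They show that following the leader has regret $O(\log^2T)$ in finite linearly solvable MDPs with arbitrary state costs. There the learner chooses the entire law of the next state and pays a relative entropy, so the optimal policy is a smooth function of the cost. In \eqref{eq:sys} the learner only shifts the noise, and the optimal policy can be discontinuous. Like \cite{NG}, we use the steady-state reduction of \cite{EKM}. Planning against averaged costs, with an artificial perturbation, appears in \cite{YMS}. Growth and margin conditions give fast statistical rates in continuous control \cite{DW,WBG}, where they are hypotheses on a fixed problem. We prove one for every cost in the class.

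Our growth lemma draws on two older ideas. The first is that a random linear perturbation stabilizes a minimizer \cite{KV}, even of a nonconvex function \cite{AGH,SN}. The second is that value functions are semiconcave \cite{CS}, and that under a twist condition their gradient determines the optimizer, as in optimal transport \cite{Villani}. The mixing estimates follow Hairer and Mattingly \cite{HM}.

\section{Problem Setting}

States lie in $\R^d$ and actions in a compact convex set $U\subset\R^m$ of diameter $D>0$. The learner knows $f$ and the law of the noise. The adversary fixes the costs $c_1,c_2,\dots$ in advance. In round $t$ the learner observes $x_t$, chooses $u_t\in U$, pays $c_t(x_t,u_t)$, and then receives feedback on $c_t$. We take $x_1=w_0$. The cost of an algorithm or policy $\mathcal A$ is
\[
J_T(\mathcal A)=\E\sum_{t=1}^Tc_t(x_t,u_t).
\]

\paragraph{Assumptions.} Fix any $n\ge1$ and let $\Phi(x)=(1+|x|^2)^{n/2}$, where $|\cdot|$ is the Euclidean norm.

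\begin{assumption}\label{as:noise}
The vectors $w_0,w_1,\dots$ are i.i.d.\ with a strictly positive $C^2$ density $p$, and $\int(1+|w|)^k(p+|\nabla p|+\|\nabla^2p\|)\,dw<\infty$ for every $k$.
\end{assumption}

\begin{assumption}\label{as:dyn}
The map $f$ is $C^2$ on a neighborhood of $\R^d\times U$, and its first and second derivatives are bounded on $\R^d\times U$. It is dissipative: for some norm $|\cdot|_*$, some $\gamma\in(0,1)$ and some $b\ge0$,
\[
|f(x,u)|_*\le(1-\gamma)|x|_*+b\qquad\text{for all }x\in\R^d,\ u\in U .
\]
\end{assumption}

Dissipativity restricts the system only far from the origin. It permits unstable equilibria, several attractors, and chaotic motion.

\begin{assumption}\label{as:cost}
We have $c_t(x,u)=q_t(x)+r_t(u)$. The function $q_t$ is Borel with $|q_t|\le G\Phi$, and $r_t$ is $\alpha$-strongly convex and $G$-Lipschitz on $U$.
\end{assumption}

Constants added to the costs play no role, so we assume $\min_Ur_t=0$.

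\begin{definition}[Inertia]\label{def:inertia}
The system has inertia if there is $\kappa<\infty$ such that for every $x$ there is a matrix $N(x)\in\R^{d\times m}$ with $\|N(x)\|\le\kappa$ and
\[
\partial_uf(x,u)=\partial_xf(x,u)\,N(x)\qquad\text{for all }u\in U .
\]
\end{definition}

The condition does not require full actuation. Here are three examples.
\begin{enumerate}
\item The linear system $f=Ax+Bu$ has inertia exactly when $\range(B)\subseteq\range(A)$. For a controllable pair this says that $A$ is invertible.
\item If $f=\Psi(F(x)+Bu)$ and the Jacobian $\partial F$ has a bounded inverse, take $N=(\partial F)^{-1}B$. In particular $\tanh(Ax+Bu)$ has inertia and satisfies Assumption~\ref{as:dyn} for every invertible $A$, however large.
\item Let $x=(z,v)$ be a position and a velocity, updated by $v^+=(1-h\mu)v-h\nabla\mathcal V(z)+hB_0u$ and $z^+=z+hv^+$, with $0<h\mu<1$. Take $N=(0;\,hB_0/(1-h\mu))$. Assumption~\ref{as:dyn} holds for small $h$ if $\mathcal V$ is a positive definite quadratic plus a function with three bounded continuous derivatives. Such a potential can have any number of wells.
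\end{enumerate}

\paragraph{Regret Formulation.} Let $\Pi$ be the class of all stationary policies, that is, all Borel maps from states to distributions on $U$. We study the pseudo-regret
\[
\texttt{Regret}=J_T(\mathcal A)-\inf_{\pi\in\Pi}J_T(\pi).
\]

\section{Preliminaries}

\paragraph{Notation.} The letter $C$ denotes a constant that may change from line to line. It depends on the system, the noise law and the parameters in the assumptions. It never depends on time, on the particular costs, or on a policy. For a function $g$ of the state, put
\[
Sg(y)=\E\,g(y+w)=\int g(x)p(x-y)\,dx,\qquad Pg(x,u)=Sg(f(x,u)).
\]
For a function of $x$ or of $(x,u)$, let $\|g\|_j=\sup|g|/\Phi(x)^j$. For a function $c(x,u)$, and for $W\in C^2(\R^d)$, let
\[
\lip c=\|c\|_1+\sup_{x,\,u\ne u'}\frac{|c(x,u)-c(x,u')|}{\Phi(x)|u-u'|},\qquad
\sm W=\sup_{y\in f(\R^d\times U)}\frac{|W(y)|+|\nabla W(y)|+\|\nabla^2W(y)\|}{\Phi(y)} .
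\]
We often use $\Phi(y+w)\le C\Phi(y)\Phi(w)$ and $\Phi(f(x,u))\le C\Phi(x)$. By the chain rule, $W\circ f$, its gradient and its Hessian are bounded by $C\sm W\Phi(x)$. Derivatives of $Sg$ can be placed on $p$, so $Sg$ is $C^2$ even when $g$ is only measurable. Hence
\begin{equation}\label{eq:basic}
\|Pg\|_j\le C\|Sg\|_j\le C\|g\|_j,\qquad \sm{Sg}\le C\|g\|_1,\qquad \lip{W\circ f}\le C\sm W .
\end{equation}
We write $\F_t=\sigma(w_0,\dots,w_{t-1})$ and $y_t=f(x_t,u_t)$. For a deterministic learner, $x_t$ and $y_t$ are $\F_t$-measurable. Finally, since $t/s\le t-s+1$ for $1\le s\le t$, every fixed $\theta\in(0,1)$ satisfies
\begin{equation}\label{eq:sum}
\sum_{s=1}^t(t-s+1)\theta^{t-s}/s\le C/t .
\end{equation}

\subsection{Reference Policy Class}

For $\pi\in\Pi$ let $c^\pi(x)$ be the mean of $c(x,u)$ over $u\sim\pi(x)$, and let $P_\pi g=(Pg)^\pi$. Greedy policies for nearby costs can be far apart at individual states, so we compare policies after averaging over the noise.

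\begin{definition}[Mean Distance]
For deterministic policies $\pi,\pi':\R^d\to U$, let $\dist(\pi,\pi')=\|S(\Phi\,|\pi-\pi'|)\|_4$.
\end{definition}

\subsection{Evolution of State}

Dissipativity and a positive noise density make all policies mix at a common rate. The following standard facts are proved in Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
Under Assumptions~\ref{as:noise} and \ref{as:dyn} there is $\theta\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] For each fixed $j$, every algorithm has $\sup_t\E\,\Phi(x_t)^j\le C$.
\item[(b)] Every $\pi\in\Pi$ has an invariant law $\nu_\pi$. For $j\in\{1,4\}$ we have $\nu_\pi(\Phi^j)\le C$ and $\|P_\pi^kg-\nu_\pi(g)\|_j\le C\theta^k\|g\|_j$.
\item[(c)] There is a seminorm $[g]$, equivalent to $\inf_{a\in\R}\|g-a\|_1$, such that
\[
\Big[\min_u(c+Pg)-\min_u(c'+Pg')\Big]\le\theta\,[g-g']+C\|c-c'\|_1 .
\]
\end{enumerate}
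\end{lemma}

\subsection{Surrogate Cost}

\begin{definition}[Surrogate Cost]
The surrogate cost of $\pi$ under $c$ is its steady-state cost $\nu_\pi(c):=\nu_\pi(c^\pi)$.
\end{definition}

Invariance, \eqref{eq:basic} and Lemma~\ref{lem:mix}(b) give, for every $\pi\in\Pi$,
\begin{equation}\label{eq:inv}
\nu_\pi(Pg)=\nu_\pi(g),\qquad|\nu_\pi(g)|\le C\|Sg\|_4,\qquad\Big|J_T(\pi)-\sum_{t=1}^T\nu_\pi(c_t)\Big|\le C .
\end{equation}

\section{Algorithms \& Statement of Results}

Algorithm~\ref{alg} has a full-information variant and a bandit variant. They differ only in the function $\ell_t$, which is the smoothed state cost $Sq_t$ or an estimate of it. All choices in line~\ref{line:choose} are made measurably. Exact minimization with lexicographic tie-breaking is one valid choice.

\begin{algorithm}[ht]
\caption{Online Value Iteration}\label{alg}
\begin{algorithmic}[1]
\STATE Set $V_1=0$ and $\bar c_0(x,u)=\alpha|u|^2/2$.
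\FOR{$t=1,2,\dots$}
\STATE Let $Q_t=\bar c_{t-1}+PV_t$ and $M_t(x)=\min_{u\in U}Q_t(x,u)$.
\STATE\label{line:choose} Choose a deterministic policy $\pi_t$ and a function $V_{t+1}$ with
\[Q_t^{\pi_t}\le M_t+\Phi/t^2,\qquad|V_{t+1}-M_t|\le\Phi/t .\]
\STATE Observe $x_t$, recover $w_{t-1}$ from \eqref{eq:sys}, and play $u_t=\pi_t(x_t)$.
\STATE \textbf{Full-Information Update:} receive $r_t$ and $q_t$, and set $\ell_t=Sq_t$.
\STATE \textbf{Bandit Update:} receive $r_t$ and the number $q_t(x_t)$, and with $\zeta_t$ from \eqref{eq:zeta} set
\[\ell_t(y)=\zeta_t\,q_t(x_t)\,p(x_t-y)/p(w_{t-1}).\]
\STATE Set $\hat c_t=r_t+\ell_t\circ f$ and $\bar c_t=\bar c_{t-1}+(\hat c_t-\bar c_{t-1})/t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Full-Information Update}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:noise}--\ref{as:cost} hold and that the system has inertia. Then Algorithm~\ref{alg} with the full-information update satisfies, for all $T\ge2$,
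\[
J_T(\mathcal A)-\inf_{\pi\in\Pi}J_T(\pi)\le C\log T .
\]
\end{theorem}

The proof rests on the next lemma, which takes the place of strong convexity. Its pointwise analogue is false, since $Q(x,\cdot)$ can have two distant minimizers.

\begin{lemma}[Quadratic Growth in Mean]\label{lem:growth}
Suppose that Assumptions~\ref{as:noise} and \ref{as:dyn} hold and that the system has inertia. Let $r$ be continuous and $\alpha$-strongly convex on $U$, and let $\sm W\le Z$ with $Z\ge1$. Put
\[
Q=r+W\circ f,\qquad M(x)=\min_uQ(x,u),\qquad\Gamma=Q-M .
\]
Then for all deterministic policies $\pi,\pi'$ and all $y\in\R^d$,
\[
\big(S(\Phi|\pi-\pi'|)(y)\big)^2\le CZ\,\Phi(y)^4\;S(\Gamma^\pi+\Gamma^{\pi'})(y).
\]
\end{lemma}

We call $\Gamma$ the \emph{gap} of $Q$. The lemma is proved in Section~\ref{sec:growth}.

\paragraph{Bandit Update}
For an integer $k\ge0$, let $\zeta_t=0$ for $t\le k+1$, and otherwise
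\begin{equation}\label{eq:zeta}
\zeta_t=\prod_{j=2}^{k+1}\frac{\mathbf 1\{|w_{t-j}|\le1\}}{\Pr(|w|\le1)} .
\end{equation}
This factor discards rounds that follow a large disturbance, in which the importance weight could be too large.

\begin{theorem}\label{thm:bandit}
In the setting of Theorem~\ref{thm:main}, let the noise be $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Suppose that either
\begin{enumerate}
\item[(a)] $f$ is bounded, or
\item[(b)] every $q_t$ vanishes outside a fixed ball $\{|x|\le R\}$.
\end{enumerate}
There is an integer $k$, depending only on $f$ and $\Sigma$, such that Algorithm~\ref{alg} with the bandit update has regret at most $C\log T$ for all $T\ge2$. In case (a) one can take $k=0$. In case (b) the constant also depends on $R$.
\end{theorem}

When the action cost is fixed and known, the feedback here is the single number $c_t(x_t,u_t)$. Both theorems also apply to unstable linear systems with a known quadratic base cost.

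\begin{corollary}\label{cor:unstable}
Let $f=Ax+Bu$ with $u\in\R^m$, where $(A,B)$ is stabilizable and $\range(B)\subseteq\range(A)$. Let the noise have mean zero and satisfy Assumption~\ref{as:noise}. Let the costs be $x^\top Q_0x+u^\top R_0u+q_t(x)$, with known $Q_0,R_0\succ0$ and Borel $|q_t|\le G\Phi$. Let $K$ be the LQR gain for $(Q_0,R_0)$. For every compact convex $U$, regret $O(\log T)$ is attainable against all stationary policies with $u+Kx\in U$. For Gaussian noise and $q_t$ supported in a fixed ball, bandit feedback suffices.
\end{corollary}

\begin{proof}
Let $P_0$ be the stabilizing solution of the Riccati equation and $R_1=R_0+B^\top P_0B$, so that $K=R_1^{-1}B^\top P_0A$. With $v=u+Kx$, completing the square gives
\[
x^\top Q_0x+u^\top R_0u=v^\top R_1v+x^\top P_0x-(Ax+Bu)^\top P_0(Ax+Bu).
\]
The system $(A-BK)x+Bv$ with $v\in U$ satisfies Assumption~\ref{as:dyn}. By Lemma~\ref{lem:mix}(a), the last two terms sum in expectation to $T\,\E[w^\top P_0w]+O(1)$ under every controller. So the problem is equivalent to one with costs $q_t(x)+v^\top R_1v$. If $B=AN$, then $(A-BK)N=B(I-R_1^{-1}B^\top P_0B)=BR_1^{-1}R_0$. Thus the new system has inertia, with matrix $NR_0^{-1}R_1$, and both theorems apply.
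\end{proof}

\paragraph{Lower Bounds}
The following bounds hold for randomized algorithms with full information.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:noise} and \ref{as:dyn} hold, and let $\mathcal R_T$ be the minimax regret over costs satisfying Assumption~\ref{as:cost}.
\begin{enumerate}
\item[(a)] If $G\ge\alpha D$, then $\mathcal R_T\ge\frac{\alpha D^2}{12}\sum_{t=1}^T\frac1{t+1}$.
\item[(b)] Let $f=F(x)+Bu$, and let $U=-U$ have nonempty interior. Fix $x_0,z\in\R^d$ with $B^\top z\ne0$. For every $\alpha>0$ there are $G_0,c_0>0$ such that for $G\ge G_0$ and all $T$,
\[
\mathcal R_T\ge c_0\sqrt T\,\vol\Big\{x:\ |x-x_0|\le1,\ |z^\top(F(x)-F(x_0))|\le c_0/\sqrt T\Big\}-C .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Let Assumptions~\ref{as:noise} and \ref{as:dyn} hold, let $U=-U$ have nonempty interior, and let $G$ be sufficiently large.
\begin{enumerate}
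\item For a stable linear system, $\mathcal R_T=\Theta(\log T)$ if $\range(B)\subseteq\range(A)$, and $\mathcal R_T=\Omega(\sqrt T)$ otherwise.
\item For a scalar system $f=F(x)+u$, we have $\mathcal R_T=\Theta(\log T)$ if $\inf|F'|>0$. If $F'$ vanishes at even one point, then $\mathcal R_T=\Omega(T^{1/4})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The logarithmic rates follow from Theorems~\ref{thm:main} and \ref{thm:lower}(a). If $\range(B)\not\subseteq\range(A)$, choose $z$ with $A^\top z=0$ and $B^\top z\neq0$. The set in Theorem~\ref{thm:lower}(b) is then the whole unit ball around $x_0$. If $F'(x_0)=0$, then $|F(x)-F(x_0)|\le C|x-x_0|^2$, and the set has length $\Omega(T^{-1/4})$.
\end{proof}

\section{Reduction to Surrogate Regret}

We first show that a learner whose policies move slowly in mean distance pays nearly its surrogate cost. In the bandit variant the policies depend on the trajectory, so the argument has to allow random policies. It uses the following perturbation bound, proved in Appendix~\ref{app:pert}.

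\begin{lemma}\label{lem:pert}
Let $\pi,\pi'$ be deterministic policies, and put $g_k^\pi=P_\pi^kc^\pi-\nu_\pi(c)$ for $k\ge0$. Then
\[
|\nu_\pi(c)-\nu_{\pi'}(c)|\le C\lip c\dist(\pi,\pi'),\qquad
\|S(g_k^\pi-g_k^{\pi'})\|_4\le C(k+1)\theta^k\lip c\dist(\pi,\pi').
\]
\end{lemma}

From now on we write $\nu_t=\nu_{\pi_t}$.

\begin{lemma}\label{lem:red}
Suppose that the learner plays $u_t=\pi_t(x_t)$, where $\pi_t$ is $\F_{t-1}$-measurable and
\begin{equation}\label{eq:slow}
\E\dist(\pi_t,\pi_{t+1})^2\le C/t^2 .
\end{equation}
Then for every $\pi\in\Pi$ and $T\ge2$,
\[
J_T(\mathcal A)-J_T(\pi)\le\E\sum_{t=1}^T(\nu_t-\nu_\pi)(c_t)+C\log T .
\]
\end{lemma}

\begin{proof}
Fix $t$, take $c=c_t$ in Lemma~\ref{lem:pert}, and put $m_s=\E\,g^{\pi_s}_{t-s}(x_s)$ for $1\le s\le t$. Then $m_t=\E[c_t(x_t,u_t)-\nu_t(c_t)]$, and $|m_1|\le C\theta^t$ by Lemma~\ref{lem:mix}.

Let $s\ge2$. The policy $\pi_s$ is $\F_{s-1}$-measurable, and $x_s=y_{s-1}+w_{s-1}$ with $w_{s-1}$ independent of $\F_{s-1}$. Also $g^{\pi}_{k+1}=P_\pi g^\pi_k$ for every policy. These two facts give, respectively,
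\[
m_s=\E\,Sg^{\pi_s}_{t-s}(y_{s-1}),\qquad m_{s-1}=\E\,Sg^{\pi_{s-1}}_{t-s}(y_{s-1}).
\]
By Lemma~\ref{lem:pert}, Cauchy--Schwarz, \eqref{eq:slow} and Lemma~\ref{lem:mix}(a),
\[
|m_s-m_{s-1}|\le C(t-s+1)\theta^{t-s}\,\E\big[\dist(\pi_{s-1},\pi_s)\Phi(y_{s-1})^4\big]\le C(t-s+1)\theta^{t-s}/s .
\]
Hence $|m_t|\le C/t$ by \eqref{eq:sum}. Sum over $t$, and use \eqref{eq:inv} for the comparator.
\end{proof}

\section{Analysis for Online Value Iteration}

Quadratic growth implies that a perturbation of size $\eps$ moves the greedy policy by $O(\eps)$ in mean distance, and that keeping the old policy costs $O(\eps^2)$.

\begin{lemma}\label{lem:stab}
Let $Q,\Gamma,Z$ be as in Lemma~\ref{lem:growth}. Let $Q'$ be a continuous function with gap $\Gamma'$, such that $(Q'-Q)(x,\cdot)$ is $\eps\Phi(x)$-Lipschitz for every $x$. If deterministic policies $\pi,\pi'$ satisfy $\Gamma^\pi\le\eps^2\Phi$ and $(\Gamma')^{\pi'}\le\eps^2\Phi$, then
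\[
\dist(\pi,\pi')\le CZ\eps,\qquad\nu_\pi(\Gamma')\le CZ\eps^2 .
\]
\end{lemma}

\begin{proof}
By the definition of the gaps,
\begin{equation}\label{eq:cross}
\Gamma^{\pi'}+(\Gamma')^{\pi}=\Gamma^\pi+(\Gamma')^{\pi'}+(Q'-Q)^\pi-(Q'-Q)^{\pi'}\le2\eps^2\Phi+\eps\Phi|\pi-\pi'| .
\end{equation}
Both terms on the left are nonnegative. Let $\delta=S(\Phi|\pi-\pi'|)(y)$, which is finite because $U$ is bounded. Lemma~\ref{lem:growth} gives $\delta^2\le CZ\Phi(y)^4\big(\eps\delta+\eps^2\Phi(y)\big)$. Since $Z,\Phi\ge1$, this implies $\delta\le CZ\eps\Phi(y)^4$, which is the first claim. Substituting into \eqref{eq:cross} gives $\|S((\Gamma')^\pi)\|_4\le CZ\eps^2$. The second claim now follows from \eqref{eq:inv}.
\end{proof}

The next theorem covers both variants of the algorithm.

\begin{theorem}\label{thm:surr}
In the setting of Theorem~\ref{thm:main}, run Algorithm~\ref{alg} with any $\F_t$-measurable functions $\ell_t\in C^2(\R^d)$ that satisfy $\E\sm{\ell_t}^4\le C$. Then \eqref{eq:slow} holds, and for every $\pi\in\Pi$ and $T\ge2$,
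\[
\E\sum_{t=1}^T(\nu_t-\nu_\pi)(\hat c_t)\le C\log T .
\]
\end{theorem}

\begin{proof}
Write $X_t=O_4(a_t)$ if $(\E|X_t|^4)^{1/4}\le Ca_t$. We have $\bar c_t=\bar r_t+\bar\ell_t\circ f$, where $\bar r_t$ and $\bar\ell_t$ are the running averages, $\bar r_0=\alpha|u|^2/2$ and $\bar\ell_0=0$. Minkowski's inequality and \eqref{eq:basic} give
\[
\sm{\bar\ell_t}+\lip{\bar c_t}=O_4(1),\qquad\lip{\bar c_t-\bar c_{t-1}}=O_4(1/t).
\]

\emph{The value functions move slowly.} By Lemma~\ref{lem:mix}(c) and line~\ref{line:choose} of the algorithm,
\begin{align*}
[V_{t+1}]&\le\theta[V_t]+C\|\bar c_{t-1}\|_1+C,\\
[V_{t+2}-V_{t+1}]&\le\theta[V_{t+1}-V_t]+C\|\bar c_t-\bar c_{t-1}\|_1+C/t .
\end{align*}
Unrolling and using \eqref{eq:sum}, we get $[V_t]=O_4(1)$ and $[V_{t+1}-V_t]=O_4(1/t)$. The Bellman residual $\rho_t=M_t-V_t$ therefore satisfies $[\rho_t]=O_4(1/t)$.

\emph{The policies move slowly.} Let $\Gamma_t$ be the gap of $Q_t$. Up to an additive constant, which does not affect the gap, $Q_t$ has the form required in Lemma~\ref{lem:growth} with
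\[
Z_t=1+\sm{\bar\ell_{t-1}}+C[V_t]=O_4(1).
\]
The pair $Q_t,Q_{t+1}$ and the policies $\pi_t,\pi_{t+1}$ satisfy the hypotheses of Lemma~\ref{lem:stab} with
\[
\eps_t=1/t+\lip{\bar c_t-\bar c_{t-1}}+C[V_{t+1}-V_t]=O_4(1/t).
\]
So on every trajectory
\begin{equation}\label{eq:step}
\dist(\pi_t,\pi_{t+1})\le CZ_t\eps_t,\qquad\nu_t(\Gamma_{t+1})\le CZ_t\eps_t^2 .
\end{equation}
The first bound and Cauchy--Schwarz prove \eqref{eq:slow}.

\emph{The surrogate regret.} Since $\hat c_t=t\bar c_t-(t-1)\bar c_{t-1}$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^T(\nu_t-\nu_\pi)(\hat c_t)=\sum_{t=1}^Tt\,(\nu_t-\nu_{t+1})(\bar c_t)+T\,(\nu_{T+1}-\nu_\pi)(\bar c_T).
\end{equation}
We have $\bar c_t=\Gamma_{t+1}+\rho_{t+1}+(V_{t+1}-PV_{t+1})$. By \eqref{eq:inv}, the last term has surrogate cost zero under every policy. Using $\Gamma_{t+1}\ge0$, Lemma~\ref{lem:pert} and \eqref{eq:step}, we obtain
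\[
(\nu_t-\nu_{t+1})(\bar c_t)\le\nu_t(\Gamma_{t+1})+(\nu_t-\nu_{t+1})(\rho_{t+1})\le CZ_t\eps_t\big(\eps_t+[\rho_{t+1}]\big).
\]
By H\"older's inequality the expectation is at most $C/t^2$. Similarly,
\[
(\nu_{T+1}-\nu_\pi)(\bar c_T)\le\nu_{T+1}(\Gamma_{T+1})+(\nu_{T+1}-\nu_\pi)(\rho_{T+1})\le C/T^2+C[\rho_{T+1}],
\]
which has expectation at most $C/T$. Substituting into \eqref{eq:abel} completes the proof.
\end{proof}

\paragraph{Specialization to Full Information:} Here $\hat c_t$ and $c_t$ have the same surrogate cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:basic}, $\sm{\ell_t}=\sm{Sq_t}\le C$. Also $\hat c_t=r_t+Pq_t$, so \eqref{eq:inv} gives $\nu_\pi(\hat c_t)=\nu_\pi(c_t)$ for every policy. Combine Theorem~\ref{thm:surr} with Lemma~\ref{lem:red}.
\end{proof}

\section{Analysis for Bandit Feedback}

The algorithm needs $q_t$ only through $Sq_t$, and the noise supplies a sample from which to estimate this function. The smoothing causes no bias, because every comparator is subject to the same noise.

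\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
\emph{Moments in case (a).} For $y\in f(\R^d\times U)$ the vector $v=y_{t-1}-y$ is bounded, and
\[
p(x_t-y)/p(w_{t-1})=\exp\big(-v^\top\Sigma^{-1}w_{t-1}-\tfrac12v^\top\Sigma^{-1}v\big).
\]
Also $|q_t(x_t)|\le C\Phi(w_{t-1})$. Differentiating in $y$ gives $\sm{\ell_t}\le Ce^{C|w_{t-1}|}$, so $\E\sm{\ell_t}^4\le C$.

\emph{Moments in case (b).} The density $p$ and its derivatives are bounded, and $\ell_t=0$ unless $|x_t|\le R$. Since $w_{t-1}=x_t-y_{t-1}$, we get
\[
\sm{\ell_t}\le C\zeta_t\exp(\lambda_1|y_{t-1}|_*^2),
\]
where $\lambda_1$ depends only on $\Sigma$ and the norm. If $\zeta_t\ne0$, dissipativity gives $|y_{t-1}|_*\le(1-\gamma)^k|x_{t-k-1}|_*+C$. It also gives $|x_s|_*\le b/\gamma+\sum_{j=0}^{s-1}(1-\gamma)^j|w_{s-1-j}|_*$ for every $s$. By Jensen's inequality with weights $\gamma(1-\gamma)^j$, there is $\lambda_0>0$, depending only on $\Sigma$, $\gamma$ and the norm, with $\sup_s\E\exp(\lambda_0|x_s|_*^2)\le C$. Choose $k$ so that $8\lambda_1(1-\gamma)^{2k}\le\lambda_0$. Then $\E\sm{\ell_t}^4\le C$ again.

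In both cases Theorem~\ref{thm:surr} and Lemma~\ref{lem:red} apply, and they give
\begin{equation}\label{eq:bias}
J_T(\mathcal A)-J_T(\pi)\le C\log T+\E\sum_{t=1}^T(\nu_t-\nu_\pi)(c_t-\hat c_t).
\end{equation}

\emph{The estimation error.} The terms with $t\le k+1$ contribute $O(1)$. Let $t\ge k+2$. Both $\zeta_t$ and $y_{t-1}$ are $\F_{t-1}$-measurable, so
\[
\E[\ell_t(y)\mid\F_{t-1}]=\zeta_t\int q_t(y_{t-1}+w)\,p(y_{t-1}+w-y)\,dw=\zeta_t\,Sq_t(y).
\]
Since $\E[\zeta_t\mid\F_{t-k-1}]=1$, it follows that $\E[\hat c_t\mid\F_{t-k-1}]=r_t+Pq_t$. The policy $\pi_{t-k}$ is $\F_{t-k-1}$-measurable. By Fubini's theorem and \eqref{eq:inv}, both $\nu_{t-k}(c_t-\hat c_t)$ and $\nu_\pi(c_t-\hat c_t)$ have mean zero. The $t$-th term of \eqref{eq:bias} therefore equals
\[
\E(\nu_t-\nu_{t-k})(c_t-\hat c_t)\le C\,\E\Big[(1+\sm{\ell_t})\sum_{s=t-k}^{t-1}\dist(\pi_s,\pi_{s+1})\Big]\le C/t,
\]
by Lemma~\ref{lem:pert} and \eqref{eq:slow}. Summing over $t$ proves the theorem.
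\end{proof}

\section{Proof of Quadratic Growth}\label{sec:growth}

\subsection{The scalar linear case}

We begin with an informal illustration, which the proof does not use. Take $f=ax+u$ with $a>0$ and $r=\alpha u^2/2$, and ignore the constraint on $u$. In terms of $y=ax+u$, the greedy choice is
\[
y(x)\in\arg\min_y\big\{\alpha y^2/2+W(y)-\alpha a\,xy\big\}.
\]
The state enters as a random linear perturbation of a nonconvex objective. The monotonicity argument of \cite{AGH,SN} shows that, after an $\eps$-Lipschitz change of $W$, the new minimizer lies between $y(x-\eta)$ and $y(x+\eta)$ for $\eta=2\eps/(\alpha a)$. Averaging over a smooth density of $x$ gives a mean displacement $O(\eps/a)$.

A learner that adds its own perturbation must pay for it, and the resulting trade-off gives $\sqrt T$ regret. Here the perturbation is part of the true objective, so there is nothing to pay. When $a=0$ the perturbation is absent. In the general proof, second differences of $M$ replace monotonicity.

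\subsection{Proof of Lemma~\ref{lem:growth}}

Put $H=W\circ f$. Choose $L(x)=CZ\Phi(x)$ large enough that $L(x)\ge\alpha$ and $\|\nabla^2H(x',u)\|\le L(x)$ whenever $|x'-x|\le1$ and $u\in U$. For $0<\eta\le1$ and the coordinate vectors $e_i$, define
\[
\Delta_{i,\eta}(x)=2M(x)-M(x+\eta e_i)-M(x-\eta e_i)+L(x)\eta^2,\qquad\Delta_\eta=\sum_{i=1}^d\Delta_{i,\eta}.
\]
In the first two steps we fix $x$, an action $u\in U$ and a minimizer $u^*$ of $Q(x,\cdot)$. We abbreviate $L=L(x)$ and $\Gamma=\Gamma(x,u)$.

\paragraph{Step 1: the state gradient determines the action.}
Let $\varphi(\lambda)=\arg\min_{v\in U}\{r(v)+\lambda^\top v\}$. By strong convexity, $\varphi$ is $(1/\alpha)$-Lipschitz. Put $\lambda=\nabla_uH(x,u)$ and $\bar u=\varphi(\lambda)$. For $s\in[0,1]$,
\begin{align*}
-\Gamma\le Q(x,u+s(\bar u-u))-Q(x,u)
&\le s\big(r(\bar u)-r(u)+\lambda^\top(\bar u-u)\big)+\tfrac12Ls^2|\bar u-u|^2\\
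&\le\tfrac12(Ls^2-\alpha s)|\bar u-u|^2 .
\end{align*}
Taking $s=\alpha/(2L)$ gives $\alpha|\bar u-u|\le\sqrt{8L\Gamma}\le2\Gamma/\eta+L\eta$. The same argument applied to $u^*$, whose gap is zero, shows that $u^*=\varphi(\nabla_uH(x,u^*))$.

By inertia, $\nabla_uH(x,v)=N(x)^\top\nabla_xH(x,v)$ with the same matrix $N(x)$ for all $v\in U$. Therefore
\begin{equation}\label{eq:s1}
\alpha|u-u^*|\le2\Gamma/\eta+L\eta+\kappa\,|\nabla_xH(x,u)-\nabla_xH(x,u^*)| .
\end{equation}

\paragraph{Step 2: different state gradients force $M$ to bend.}
For $e=\pm e_i$, use the action $u$ at $x+\eta e$ and the action $u^*$ at $x-\eta e$. This gives
\begin{align*}
M(x+\eta e)&\le M(x)+\Gamma+\eta\,e^\top\nabla_xH(x,u)+L\eta^2/2,\\
M(x-\eta e)&\le M(x)-\eta\,e^\top\nabla_xH(x,u^*)+L\eta^2/2 .
\end{align*}
Adding, and using both signs of $e$, we get
\[
\eta\,\big|e_i^\top(\nabla_xH(x,u)-\nabla_xH(x,u^*))\big|\le\Gamma+\Delta_{i,\eta}(x).
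\]
The choice $u=u^*$ shows that $\Delta_{i,\eta}\ge0$. Sum over $i$ and substitute into \eqref{eq:s1}. Then apply the result to $u=\pi(x)$ and to $u=\pi'(x)$. With $g=\Gamma^\pi+\Gamma^{\pi'}$, the triangle inequality gives
\begin{equation}\label{eq:s2}
|\pi(x)-\pi'(x)|\le C\Big(\frac{g(x)}{\eta}+Z\Phi(x)\eta+\frac{\Delta_\eta(x)}{\eta}\Big)\qquad\text{for all }x\text{ and }0<\eta\le1 .
\end{equation}

\paragraph{Step 3: $M$ bends little on average.}
We claim that
\begin{equation}\label{eq:s3}
S(\Phi^3\Delta_\eta)(y)\le CZ\eta^2\Phi(y)^4 .
\end{equation}
The terms $L(x)\eta^2$ satisfy this bound by \eqref{eq:basic}. For the remaining terms, let $\psi(x)=\Phi(x)^3p(x-y)$ and $M_0=M-\min_Ur$. Then $|M_0|\le CZ\Phi$. A change of variables moves the second difference onto $\psi$:
\begin{align*}
\int\psi(x)\big(2M(x)-M(x+\eta e_i)-M(x-\eta e_i)\big)dx
&=\int M_0(x)\big(2\psi(x)-\psi(x+\eta e_i)-\psi(x-\eta e_i)\big)dx\\
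&\le CZ\int\Phi(x)\,\eta\int_{-\eta}^{\eta}|\partial_i^2\psi(x+se_i)|\,ds\,dx\\
&\le CZ\eta^2\int\Phi(x)\,|\partial_i^2\psi(x)|\,dx .
\end{align*}
We have $|\partial_i^2\psi(x)|\le C\Phi(x)^3(p+|\nabla p|+\|\nabla^2p\|)(x-y)$. By Assumption~\ref{as:noise}, the last integral is at most $C\Phi(y)^4$. This proves \eqref{eq:s3}.

\paragraph{Step 4: choosing the scale.}
Fix $\eps>0$ and put $\eta_j=2^j\eps$. Given $x$, let $j\ge0$ satisfy $2^j\le\Phi(x)<2^{j+1}$. If $\eta_j>1$, then $|\pi(x)-\pi'(x)|\le D\le D\eps\Phi(x)$. Otherwise apply \eqref{eq:s2} with $\eta=\eta_j$, and use
\[
\Phi(x)/\eta_j\le2/\eps,\qquad\eta_j\le\eps\Phi(x),\qquad1\le8^{-j}\Phi(x)^3 .
\]
Every $\Delta_\eta$ is nonnegative, so in both cases
\[
\Phi|\pi-\pi'|\le C\Big(\frac g\eps+\eps Z\Phi^3+\frac1\eps\sum_{j\ge0:\ \eta_j\le1}8^{-j}\Phi^3\Delta_{\eta_j}\Big).
\]
Apply $S$ and \eqref{eq:s3}. Since $\sum_{j\ge0}8^{-j}\eta_j^2=2\eps^2$, we obtain
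\[
S(\Phi|\pi-\pi'|)(y)\le C\big(Sg(y)/\eps+\eps Z\Phi(y)^4\big).
\]
Taking the infimum over $\eps>0$ proves the lemma.\qed

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
This is the classical Bayesian argument for the square loss. Take $v_0,v_1\in U$ at distance $D$. Draw $\vartheta$ uniformly from $[0,1]$. Given $\vartheta$, let the $a_t$ be independent, equal to $v_1$ with probability $\vartheta$ and to $v_0$ otherwise. Set $q_t=0$ and $r_t(u)=\frac\alpha2|u-a_t|^2$.

The expected regret against the constant policy $\bar a=\vartheta v_1+(1-\vartheta)v_0$ is $\frac\alpha2\sum_t\E|u_t-\bar a|^2$. After $t-1$ samples the expected posterior variance of $\vartheta$ is $1/(6(t+1))$. Hence $\E|u_t-\bar a|^2\ge D^2/(6(t+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We choose a value function that creates a tie, and then define the cost through the Bellman equation.

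\emph{The base cost.} Put $v=B^\top z$ and $s(x)=z^\top(F(x)-F(x_0))$. Choose $\omega>0$ so small that $\chi=\E e^{i\omega z^\top w}\ne0$ and $\omega|v^\top u|<\pi$ on $U$. Let $h_1$ and $h_2$ be the real and imaginary parts of $\chi^{-1}e^{i\omega z^\top(x-F(x_0))}$. They are bounded, and
\[
Ph_1(x,u)=\cos\big(\omega s(x)+\omega v^\top u\big),\qquad Ph_2(x,u)=\sin\big(\omega s(x)+\omega v^\top u\big).
\]
Fix $\lambda>\alpha/(\omega|v|)^2$. Let $r=\alpha|u|^2/2$ and $Q=r+\lambda Ph_1$, with minimum $M$ and gap $\Gamma$. The state cost $q=\lambda h_1-M$ is bounded, and
\begin{equation}\label{eq:base}
q+r=\Gamma+\lambda(h_1-Ph_1).
\end{equation}

\emph{Two nearly optimal policies.} The function $Q(x_0,u)=\alpha|u|^2/2+\lambda\cos(\omega v^\top u)$ is even in $u$. By the choice of $\lambda$, the interior point $u=0$ is not a minimizer. Hence no $u$ with $v^\top u=0$ is a minimizer either. So there are minimizers $\pm u^*$ with $\sigma:=\sin(\omega v^\top u^*)>0$. Put
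\[
\eta=\min\Big\{\frac1\omega,\frac{\sigma}{32\lambda\omega}\Big\}\frac1{\sqrt T},\qquad E=\{x:|x-x_0|\le1,\ |s(x)|\le\eta\}.
\]
Let $\pi_\pm$ play $\pm u^*$ on $E$, and a common Borel minimizer of $Q(x,\cdot)$ elsewhere. Write $\nu_\pm$ for their invariant laws, and let $\mu=\nu_+(E)+\nu_-(E)$. On $E$ we have $|Q(x,u)-Q(x_0,u)|\le\lambda\omega\eta$. By \eqref{eq:base} and invariance,
\[
\nu_\pm(q+r)=\nu_\pm(\Gamma)\le2\lambda\omega\eta\mu .
\]

\emph{A state cost that separates them.} Let $g=h_2-\frac12(P_{\pi_+}+P_{\pi_-})h_2$, so that $|g|\le2/|\chi|$. By invariance,
\[
\nu_\pm(g)=\pm\tfrac12\nu_\pm\big((P_{\pi_+}-P_{\pi_-})h_2\big)=\pm\sigma\,\nu_\pm\big(\mathbf 1_E\cos(\omega s)\big).
\]
Since $\omega\eta\le1$, this gives $\nu_+(g)-\nu_-(g)\ge\sigma\mu/2$.

\emph{The adversary.} Let $q_t=q+\xi_tg$ and $r_t=r$, with independent uniform signs $\xi_t$. These costs satisfy Assumption~\ref{as:cost} for some $G_0$ that does not depend on $T$. The sign $\xi_t$ is independent of $x_t$. By \eqref{eq:base} and telescoping, every algorithm therefore has expected total cost at least $-2\lambda\sup|h_1|$.

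Put $\Xi=\sum_{t\le T}\xi_t$, so that $\E\Xi=0$ and $\E|\Xi|\ge\sqrt T/2$. By \eqref{eq:inv},
\[
\E\min_\pm J_T(\pi_\pm)\le2\lambda\omega\eta\mu T-\tfrac12\E|\Xi|\,\big(\nu_+(g)-\nu_-(g)\big)+C\le-\frac{\sigma\mu\sqrt T}{16}+C .
\]
Finally, $\nu_\pm$ has density $x\mapsto\int p\big(x-f(x',\pi_\pm(x'))\big)\nu_\pm(dx')$. By Lemma~\ref{lem:mix}(b), a fixed ball carries at least half of the mass of $\nu_\pm$. As $p$ is positive and continuous, the density is bounded below on $\{|x-x_0|\le1\}$ by a positive constant independent of $T$. Thus $\mu\ge\vol(E)/C$, and some realization of the signs gives the stated regret.
\end{proof}

\section{Conclusion}

For dissipative systems with smooth noise and inertia, a strongly convex action cost is enough for optimal logarithmic regret against all stationary policies. The dynamics may be nonlinear and the state costs arbitrary. This answers the question of \cite{AHS} on more general systems and costs for a broad class, and for stable linear systems it identifies exactly when the answer is positive for these costs. We leave open the exact rates when inertia fails on a thin set, the bandit rate when both the drift and the support of the costs are unbounded, and the case of costs that couple the state and the action.

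\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We run the argument of \cite{HM} uniformly over actions. Fix $j\ge1$ and let $\phi(x)=|x|_*^{nj}$. Minkowski's inequality gives $(P\phi(x,u))^{1/(nj)}\le(1-\gamma)|x|_*+C$. Hence
\begin{equation}\label{eq:drift}
P\phi\le a\phi+b'
\end{equation}
for some $a\in(0,1)$ and $b'>0$. Iterating this proves (a).

Let $s_0=4b'/(1-a)$. For two pairs $(x,u)$ and $(x',u')$, write $s=\phi(x)+\phi(x')$, and let $p_1,p_2$ be the densities of the next state. If $s\le s_0$, then $f(x,u)$ and $f(x',u')$ lie in a fixed compact set, so $\int\min(p_1,p_2)\ge\delta$ for a constant $\delta>0$. Put $\beta=\delta/(2b')$ and $\Lambda=1+\beta\phi$. This weight is within constant factors of $\Phi^j$. By \eqref{eq:drift},
\[
\int\Lambda\,|p_1-p_2|\le\int|p_1-p_2|+\beta(as+2b')\le
\begin{cases}2-\delta+\beta as,&s\le s_0,\\ 2+\beta(1+a)s/2,&s>s_0.\end{cases}
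\]
Both expressions are at most $\theta(2+\beta s)=\theta(\Lambda(x)+\Lambda(x'))$ for a constant $\theta\in(0,1)$. Define
\[
[g]=\sup_{x,x'}\frac{g(x)-g(x')}{\Lambda(x)+\Lambda(x')}=\min_{a'\in\R}\ \sup_x\frac{|g(x)-a'|}{\Lambda(x)} .
\]
The two formulas agree because the intervals $g(x)\pm\tau\Lambda(x)$ have a common point exactly when they intersect pairwise. It follows that
\begin{equation}\label{eq:contr}
|Pg(x,u)-Pg(x',u')|\le\theta\,[g]\,(\Lambda(x)+\Lambda(x')).
\end{equation}

In particular $[P_\pi g]\le\theta[g]$ for every $\pi\in\Pi$. By duality, $P_\pi$ is a contraction on the probability measures that integrate $\Lambda$, in the complete metric $\int\Lambda\,d|\mu-\mu'|$. It has a unique fixed point $\nu_\pi$. Uniqueness for $j=1$ shows that the fixed point does not depend on $j$. Integrating \eqref{eq:drift} gives $\nu_\pi(\phi)\le b'/(1-a)$. Moreover
\[
|P_\pi^kg(x)-\nu_\pi(g)|=|P_\pi^kg(x)-\nu_\pi(P_\pi^kg)|\le\theta^k[g]\,(\Lambda(x)+\nu_\pi(\Lambda)).
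\]
This proves (b), with $\theta$ the larger of its values for $j=1$ and $j=4$.

For (c), use the seminorm with $j=1$. Let $h$ be the difference of the two minima, and let $e=c-c'+P(g-g')$. Then $h(x)-h(x')\le\sup_ue(x,u)-\inf_{u'}e(x',u')$, and \eqref{eq:contr} gives the claim.\qed

\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}

Normalize $\lip c=1$, and write $\delta=\dist(\pi,\pi')$. Let $a_0=c^\pi-c^{\pi'}$, and let $a_j=(P_\pi-P_{\pi'})g^{\pi'}_{j-1}$ for $j\ge1$. By Lemma~\ref{lem:mix}(b) and \eqref{eq:basic}, $\lip{Pg^{\pi'}_{j-1}}\le C\theta^j$. Hence $|a_j|\le C\theta^j\Phi|\pi-\pi'|$ for all $j\ge0$. By the definition of $\delta$, \eqref{eq:basic} and \eqref{eq:inv},
\begin{equation}\label{eq:aj}
\|Sa_j\|_4+\|P_\pi a_j\|_4+|\nu_\pi(a_j)|\le C\theta^j\delta .
\end{equation}
The operator $P_\pi-P_{\pi'}$ annihilates constants, so telescoping gives
\[
P_\pi^kc^\pi-P_{\pi'}^kc^{\pi'}=\sum_{j=0}^kP_\pi^{k-j}a_j .
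\]
Integrate against $\nu_\pi$ and let $k\to\infty$. We obtain $\nu_\pi(c)-\nu_{\pi'}(c)=\sum_{j\ge0}\nu_\pi(a_j)$, and \eqref{eq:aj} proves the first claim. Subtracting the two identities gives
\[
g_k^\pi-g_k^{\pi'}=\sum_{j<k}\big(P_\pi^{k-j}a_j-\nu_\pi(a_j)\big)+a_k-\sum_{j\ge k}\nu_\pi(a_j).
\]
Apply Lemma~\ref{lem:mix}(b) to the function $P_\pi a_j$. Together with \eqref{eq:aj}, it shows that each term of the first sum has $\|\cdot\|_4$-norm at most $C\theta^k\delta$. By \eqref{eq:aj}, $\|Sa_k\|_4$ and the last sum are also at most $C\theta^k\delta$. Applying $S$ to the display proves the second claim.\qed

\end{document}
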